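# A Short Proof of the Excess Risk Bound for Distribution Regression with Sliced Wasserstein Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution regression each input is a probability measure, known only through a finite sample. Meunier, Pontil and Ciliberto (2022) bounded the error of kernel ridge regression in this setting for kernels built from a Hilbertian distance, such as the Sliced Wasserstein distance. Their proof passes through an ideal estimator trained on the unobserved measures and imports several operator estimates. We give a short, self-contained proof of their theorem that uses only second moments and the triangle and Cauchy–Schwarz inequalities. It conditions on the samples, which reduces the problem to one comparison between two norms. The proof gives an explicit constant and a sharper bound, which doubles the exponent of the sample size per measure in their rate.

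## 1. Introduction

Distribution regression is the task of predicting a real label from a probability distribution (Póczos et al., 2013). For example, one may wish to predict the turnout of an electoral district from the distribution of its residents' incomes, when only a survey of each district is available. The learner receives $T$ labelled bags of $n$ points each, and an error bound has to account for both $T$ and $n$.

The theory of Kernel Ridge Regression (KRR) for this task was developed by Szabó et al. (2016) and refined by Fang et al. (2020), for kernels based on the Maximum Mean Discrepancy (MMD). Meunier et al. (2022) carried it over to any Hilbertian distance with a known sample complexity, including the Sliced Wasserstein (SW) distances. Their main theorem is the subject of this note.

These works share one plan, which is still in use (Wang et al., 2026). They introduce the estimator that would be computed from the true distributions, bound its error, and then bound its distance to the actual estimator. In Meunier et al. (2022), this takes a resolvent identity, separate perturbation bounds for the two sides of the normal equation, and four imported results. Three are from Fang et al. (2020): a one-stage risk bound, a bound on a perturbed resolvent, and a bound on the norm of the ideal estimator. The fourth is a second moment estimate from Lin et al. (2017).

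Later work has gone in other directions. Bachoc et al. (2023) sharpen the comparison of the two estimators by a coupling argument, under an additional near-unbiasedness condition. Fiedler et al. (2024) prove oracle inequalities and stability bounds for more general kernel machines. For exactly observed inputs, Mourtada and Rosasco (2022) give an elementary analysis based on exchangeability and operator convexity. Inserting it in the plan above would still leave the whole second-stage comparison to be done.

Our proof dispenses with the ideal estimator. Several of its ingredients are known. The bias–variance decomposition given the design is classical for exact inputs, and our variance bound follows its usual treatment (Hsu et al., 2014; Mourtada and Rosasco, 2022, Lemma 1). Also for exact inputs, Guo et al. (2017) obtain a comparison like our Lemma 4 from a second order expansion of inverse operators. The second moment estimate in that lemma, which we reprove in one line, is that of Lin et al. (2017), who follow Caponnetto and De Vito (2007). Finally, Kim and Kim (2026) use the fact that the label noise stays centred given the bags, for a different estimator and under eigengap conditions. What we add is a treatment of the bags by the triangle inequality for the empirical norm, which controls both the bias and the variance of the actual estimator.

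**Contributions.** 1) We prove the main theorem of Meunier et al. (2022) under its original assumptions, for all $T$, $n$ and $\lambda$, with constant $9$. The proof uses no concentration inequality, resolvent identity or earlier risk bound. 2) We obtain the theorem from a simpler and stronger inequality, which improves the dependence of the rate on $n$.

**Paper organisation.** Sec. 2 fixes the setting and Sec. 3 describes the kernels. Sec. 4 states the bounds and outlines the argument. Appendix A contains the complete proofs.

## 2. Distribution regression

**Tools and notations.** Let $X$ be the set of probability measures on a compact subset of $\mathbb R^r$, with the weak topology. Let $K$ be a continuous positive definite kernel on $X$. Its reproducing kernel Hilbert space $\mathcal H_K$ is separable, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to this space. We write $K_{\mathbb P}=K(\mathbb P,\cdot)$, so that $g(\mathbb P)=\langle g,K_{\mathbb P}\rangle$. The operator $f\otimes g$ maps $w$ to $\langle g,w\rangle f$ and has Hilbert–Schmidt norm $\|f\otimes g\|_{\rm HS}=\|f\|\|g\|$. For a positive operator $S$ we put $\|g\|_S^2=\langle g,Sg\rangle$.

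**Problem set-up.** Let $\rho$ be a distribution on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho(\mathbb P)=\mathbb E[y\mid\mathbb P]$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. The excess risk of a predictor $f$ is $\|f-f_\rho\|_\rho^2$.

In the first stage of sampling, pairs $(\mathbb P_t,y_t)_{t=1}^T$ are drawn i.i.d. from $\rho$. In the second stage, given these pairs, points $x_{t,1},\dots,x_{t,n}$ are drawn from each $\mathbb P_t$, all independently. The learner sees $\hat{\mathcal D}=(\hat{\mathbb P}_t,y_t)_{t=1}^T$, where $\hat{\mathbb P}_t$ is the empirical measure of the $t$-th bag.

**Kernel distribution regression.** For $\lambda>0$, the estimator is

$$
f_{\hat{\mathcal D},\lambda}=\operatorname*{argmin}_{f\in\mathcal H_K}\ \frac1T\sum_{t=1}^T\big(f(\hat{\mathbb P}_t)-y_t\big)^2+\lambda\|f\|^2. \tag{1}
$$

## 3. Distance substitution kernels

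A distance $d$ on $X$ is *Hilbertian* if $(X,d)$ embeds isometrically in a Hilbert space. We consider positive definite kernels $K(\mathbb P,\mathbb Q)=q(d(\mathbb P,\mathbb Q))$ and assume that, for some $\kappa,L>0$, some $h\in(0,1]$ and all $\mathbb P,\mathbb Q\in X$,

$$
K(\mathbb P,\mathbb P)\le\kappa^2,\qquad
\|K_{\mathbb P}-K_{\mathbb Q}\|\le L\,d(\mathbb P,\mathbb Q)^h,\qquad
\mathbb E\big[d(\mathbb P,\hat{\mathbb P})^2\big]\le\alpha(n). \tag{2}
$$

Here $\hat{\mathbb P}$ is the empirical measure of $n$ independent draws from $\mathbb P$.

**Gaussian-like kernels.** For $q(x)=e^{-\gamma x^2}$ we have $\|K_{\mathbb P}-K_{\mathbb Q}\|^2\le2\gamma\,d(\mathbb P,\mathbb Q)^2$, so $h=1$. The examples in Meunier et al. (2022) are the MMD, with $\alpha(n)=O(n^{-1})$, and the distances $d_{{\rm SW}_2}$ and $\sqrt{d_{{\rm SW}_1}}$, with $\alpha(n)=O(n^{-1/2})$. We use these rates only for illustration.

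## 4. Excess risk with distance substitution kernels

**Integral operator.** On $\mathcal H_K$, define

$$
L_K=\int_XK_{\mathbb P}\otimes K_{\mathbb P}\,d\rho_X(\mathbb P),\qquad
\mathcal N(\lambda)=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big).
$$

Then $\langle g,L_Kg\rangle=\|g\|_\rho^2$ and $\operatorname{Tr}L_K\le\kappa^2$. If $J:\mathcal H_K\to L^2_{\rho_X}$ is the natural map, this operator is $J^*J$, while the integral operator on $L^2_{\rho_X}$ is $JJ^*$. The two have the same nonzero eigenvalues, so they define the same effective dimension $\mathcal N(\lambda)$.

The following is the main theorem of Meunier et al. (2022, Sec. 5), with its universal constant made explicit.

**Theorem 1.** *Assume (2), $|y|\le A$ almost surely, and $f_\rho\in\mathcal H_K$. Let $\mathcal B=\frac{2\kappa}{\sqrt T}\big(\frac{\kappa}{\sqrt{T\lambda}}+\sqrt{\mathcal N(\lambda)}\big)$. For all $T,n\ge1$ and $\lambda>0$,*

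$$
\mathbb E\|f_{\hat{\mathcal D},\lambda}-f_\rho\|_\rho\le 9\,(U_1+U_2),
$$

*where*

$$
\begin{aligned}
U_1&=\Big(\frac{\mathcal B}{\sqrt\lambda}+1\Big)^2\frac A\kappa\,\mathcal B+(\mathcal B+\sqrt\lambda)\|f_\rho\|,\\
U_2&=\Big(\kappa\|f_\rho\|+\frac{A\mathcal B^2}{\lambda}+\frac{A\mathcal B}{\sqrt\lambda}\Big)\frac{L\alpha(n)^{h/2}}{\sqrt\lambda}\Big(\kappa\sqrt{\frac{\mathcal N(\lambda)}{T\lambda}}+\frac{L\kappa\,\alpha(n)^{h/2}}{\lambda}+1\Big).
\end{aligned}
$$

We derive it from a stronger inequality.

**Theorem 2.** *Under the assumptions of Theorem 1, with $\delta=\min\{L\alpha(n)^{h/2},2\kappa\}$,*

$$
\mathbb E\|f_{\hat{\mathcal D},\lambda}-f_\rho\|_\rho\le
\Big(1+\frac{\delta}{\sqrt\lambda}+\kappa\sqrt{\frac{\mathcal N(\lambda)}{T\lambda}}\Big)
\Big((\sqrt\lambda+\delta)\|f_\rho\|+A\sqrt{\frac{\mathcal N(\lambda)}{T}}\Big). \tag{3}
$$

*Outline (the full proof is in Appendix A.1).* Given the distributions and the bags, (1) is a ridge regression with fixed design $\hat{\mathbb P}_1,\dots,\hat{\mathbb P}_T$. The $t$-th label is the sum of $f_\rho(\hat{\mathbb P}_t)$, a fixed offset $f_\rho(\mathbb P_t)-f_\rho(\hat{\mathbb P}_t)$, and a centred noise. The penalty, the offsets and the noise produce the three terms in the second factor of (3). The first factor is the cost of passing from the regularised empirical norm on the bags to the regularised population norm.

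Under the usual capacity condition, (3) gives a rate at once.

**Corollary 3.** *Suppose also that $\mathcal N(\lambda)\le c\lambda^{-\nu}$ for all $\lambda>0$, with $\nu\in(0,1]$. Whenever $\lambda\ge\max\{T^{-1/(1+\nu)},\alpha(n)^h\}$,*

$$
\mathbb E\|f_{\hat{\mathcal D},\lambda}-f_\rho\|_\rho\le(1+L+\kappa\sqrt c)\big((1+L)\|f_\rho\|+A\sqrt c\big)\sqrt\lambda .
$$

The proof is in Appendix A.3. The capacity condition always holds with $\nu=1$ and $c=\kappa^2$. If $\alpha(n)=O(n^{-\beta})$, the smallest admissible $\lambda$ then gives the rate $T^{-1/4}+n^{-h\beta/2}$, whereas Meunier et al. (2022) obtain $T^{-1/4}+n^{-h\beta/4}$. For Gaussian-like SW kernels, bags of size $n\asymp T$ therefore suffice for the rate $T^{-1/4}$, in place of $n\asymp T^2$. For the MMD, $n\asymp\sqrt T$ suffices in place of $n\asymp T$.

The gain comes from comparing norms instead of operators. Replacing each $\mathbb P_t$ by $\hat{\mathbb P}_t$ can move the empirical covariance operator by about $\kappa\delta$, which must be weighed against $\lambda$. It moves the empirical norm of a unit vector by at most about $\delta$, which need only be weighed against $\sqrt\lambda$.

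## 5. Conclusion

The two-stage estimator can be analysed directly, as a ridge regression whose design is the set of bags. This gives the theorem of Meunier et al. (2022), and a better dependence on the bag size, from a single norm comparison.

Two questions are not addressed here. The first is how the argument extends to targets that are smoother or rougher than $f_\rho\in\mathcal H_K$. The second is whether it can be combined with the cancellation between bags that Bachoc et al. (2023) exploit for nearly unbiased embeddings.

## References

Bachoc, F., Béthune, L., González-Sanz, A., and Loubes, J.-M. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.

Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7(3):331–368, 2007.

Fang, Z., Guo, Z.-C., and Zhou, D.-X. Optimal learning rates for distribution regression. *J. Complexity*, 56:101426, 2020.

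Fiedler, C., Massiani, P.-F., Solowjow, F., and Trimpe, S. On statistical learning theory for distributional inputs. *ICML*, PMLR 235:13608–13632, 2024.

Guo, Z.-C., Lin, S.-B., and Zhou, D.-X. Learning theory of distributed spectral algorithms. *Inverse Problems*, 33(7):074009, 2017.

Hsu, D., Kakade, S. M., and Zhang, T. Random design analysis of ridge regression. *Found. Comput. Math.*, 14(3):569–600, 2014.

Kim, K. and Kim, J. Semi-supervised learning with noisy proxy covariates: Generalization bounds and distribution regression. arXiv:2606.00512, 2026.

Lin, S.-B., Guo, X., and Zhou, D.-X. Distributed learning with regularized least squares. *JMLR*, 18:1–31, 2017.

Meunier, D., Pontil, M., and Ciliberto, C. Distribution regression with sliced Wasserstein kernels. *ICML*, 2022. arXiv:2202.03926.

Mourtada, J. and Rosasco, L. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

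Póczos, B., Singh, A., Rinaldo, A., and Wasserman, L. Distribution-free distribution regression. *AISTATS*, 2013.

Szabó, Z., Sriperumbudur, B. K., Póczos, B., and Gretton, A. Learning theory for distribution regression. *JMLR*, 17, 2016.

Wang, Y., Liu, X., and Ding, Y. Scalable and adaptive distribution regression via random features. arXiv:2610.24892, 2026.

---

# Supplementary Material

- Appendix A.1 proves Theorem 2.
- Appendix A.2 deduces Theorem 1 by comparing the right-hand sides.
- Appendix A.3 proves Corollary 3.

## A. Proofs of Sec. 4

### A.1. Proof of Theorem 2

**Population and empirical norms.** Let $S=L_K+\lambda I$ and $\hat S=\frac1T\sum_tK_{\hat{\mathbb P}_t}\otimes K_{\hat{\mathbb P}_t}+\lambda I$. By definition,

$$
\|g\|_S^2=\|g\|_\rho^2+\lambda\|g\|^2,\qquad
\|g\|_{\hat S}^2=\frac1T\sum_tg(\hat{\mathbb P}_t)^2+\lambda\|g\|^2,\qquad
\mathcal N(\lambda)=\int_X\|S^{-1/2}K_{\mathbb P}\|^2d\rho_X(\mathbb P).
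$$

With $L_{K,\mathcal D}=\frac1T\sum_tK_{\mathbb P_t}\otimes K_{\mathbb P_t}$, we measure the errors of the two sampling stages by

$$
\Xi=\|S^{-1/2}(L_K-L_{K,\mathcal D})\|_{\rm HS},\qquad
\Delta=\Big(\frac1T\sum_t\|K_{\mathbb P_t}-K_{\hat{\mathbb P}_t}\|^2\Big)^{1/2}.
$$

The reproducing property gives, for all $g\in\mathcal H_K$,

$$
\frac1T\sum_t\big(g(\mathbb P_t)-g(\hat{\mathbb P}_t)\big)^2\le\Delta^2\|g\|^2. \tag{4}
$$

**Lemma 4.** *Let $R=1+(\Delta+\Xi)/\sqrt\lambda$. Then $\|g\|_S\le R\|g\|_{\hat S}$ for every $g\in\mathcal H_K$. Moreover, $\mathbb E\Delta^2\le\delta^2$ and $\mathbb E\,\Xi^2\le\kappa^2\mathcal N(\lambda)/T$.*

*Proof.* We have

$$
\begin{aligned}
\|g\|_S^2&=\Big[\frac1T\sum_tg(\mathbb P_t)^2+\lambda\|g\|^2\Big]+\big\langle S^{1/2}g,\;S^{-1/2}(L_K-L_{K,\mathcal D})g\big\rangle\\
&\le\big(\|g\|_{\hat S}+\Delta\|g\|\big)^2+\Xi\,\|g\|\,\|g\|_S,
\end{aligned}
$$

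where the bracket is bounded using (4) and the triangle inequality in $\mathbb R^{T+1}$. For nonnegative numbers, $x^2\le a^2+a'x$ implies $x\le a+a'$. Hence $\|g\|_S\le\|g\|_{\hat S}+(\Delta+\Xi)\|g\|$, and the first claim follows from $\|g\|\le\|g\|_{\hat S}/\sqrt\lambda$.

By (2) and Jensen's inequality, $\mathbb E\Delta^2\le L^2\alpha(n)^h$. Also $\Delta\le2\kappa$, so $\mathbb E\Delta^2\le\delta^2$. Finally, $S^{-1/2}L_{K,\mathcal D}$ is an average of $T$ i.i.d. Hilbert–Schmidt operators with mean $S^{-1/2}L_K$. Bounding their variance by their second moment,

$$
\mathbb E\,\Xi^2\le\frac1T\int_X\|S^{-1/2}K_{\mathbb P}\|^2\|K_{\mathbb P}\|^2d\rho_X(\mathbb P)\le\frac{\kappa^2\mathcal N(\lambda)}T.\qquad\square
$$

**Decomposition.** Let $\mathcal G$ be the $\sigma$-algebra generated by all the $\mathbb P_t$ and all the bags, and let $\varepsilon_t=y_t-f_\rho(\mathbb P_t)$. Given the $\mathbb P_t$, the bags are independent of the labels. So, given $\mathcal G$, the $\varepsilon_t$ are independent and centred, with variance at most $A^2$.

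The normal equation of (1) is $\hat Sf_{\hat{\mathcal D},\lambda}=\frac1T\sum_ty_tK_{\hat{\mathbb P}_t}$. Subtracting $\hat Sf_\rho$ gives $f_{\hat{\mathcal D},\lambda}-f_\rho=b+v$, where

$$
\hat Sb=\frac1T\sum_t\big(f_\rho(\mathbb P_t)-f_\rho(\hat{\mathbb P}_t)\big)K_{\hat{\mathbb P}_t}-\lambda f_\rho,\qquad
\hat Sv=\frac1T\sum_t\varepsilon_tK_{\hat{\mathbb P}_t}.
$$

The quantities $\hat S$, $\Delta$, $R$ and $b$ are $\mathcal G$-measurable.

**Bias.** Take the inner product of the first equation with $b$. By Cauchy–Schwarz and (4),

$$
\|b\|_{\hat S}^2=\frac1T\sum_t\big(f_\rho(\mathbb P_t)-f_\rho(\hat{\mathbb P}_t)\big)b(\hat{\mathbb P}_t)-\lambda\langle f_\rho,b\rangle\le(\Delta+\sqrt\lambda)\|f_\rho\|\,\|b\|_{\hat S}.
$$

Lemma 4 then gives

$$
\|b\|_\rho\le\|b\|_S\le R\,(\sqrt\lambda+\Delta)\|f_\rho\|. \tag{5}
$$

**Variance.** Fix $\mathbb P\in X$ and put $g=\hat S^{-1}K_{\mathbb P}$. By Lemma 4,

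$$
\|g\|_{\hat S}^2=\langle S^{-1/2}K_{\mathbb P},S^{1/2}g\rangle\le R\,\|S^{-1/2}K_{\mathbb P}\|\,\|g\|_{\hat S}.
$$

Since $v(\mathbb P)=\langle\hat Sv,g\rangle=\frac1T\sum_t\varepsilon_tg(\hat{\mathbb P}_t)$ and $g$ is $\mathcal G$-measurable,

$$
\mathbb E\big[v(\mathbb P)^2\mid\mathcal G\big]\le\frac{A^2}{T^2}\sum_tg(\hat{\mathbb P}_t)^2\le\frac{A^2}T\|g\|_{\hat S}^2\le\frac{A^2R^2}T\|S^{-1/2}K_{\mathbb P}\|^2.
$$

Integrating in $\mathbb P$ with respect to $\rho_X$,

$$
\mathbb E\big[\|v\|_\rho^2\mid\mathcal G\big]\le R^2A^2\,\frac{\mathcal N(\lambda)}T. \tag{6}
$$

**Combining the bounds.** By (5), (6) and Jensen's inequality,

$$
\mathbb E\big[\|f_{\hat{\mathcal D},\lambda}-f_\rho\|_\rho\mid\mathcal G\big]\le\Big(1+\frac{\Delta+\Xi}{\sqrt\lambda}\Big)\Big((\sqrt\lambda+\Delta)\|f_\rho\|+A\sqrt{\frac{\mathcal N(\lambda)}T}\Big).
$$

Take expectations and apply Cauchy–Schwarz to the product. By the triangle inequality in $L^2$ and the moment bounds of Lemma 4, the root mean square of each factor is at most the corresponding factor of (3). $\square$

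### A.2. Proof of Theorem 1

Put

$$
s=\kappa\sqrt{\frac{\mathcal N(\lambda)}{T\lambda}},\qquad
u=\frac\delta{\sqrt\lambda},\qquad
m=\sqrt\lambda\,\|f_\rho\|+\frac{A\mathcal B}\kappa .
$$

Since $\kappa\sqrt{\mathcal N(\lambda)/T}\le\mathcal B$, the right-hand side of (3) is at most

$$
W:=(1+s+u)(1+u)\,m=(1+s)\,m+m\,u\,(2+s+u).
$$

For the same reason $s\le\mathcal B/\sqrt\lambda$, so $(1+s)m\le U_1$.

If $\lambda>\kappa^2$, then $u\le2$ because $\delta\le2\kappa$. Hence $W\le9(1+s)m\le9U_1$.

If $\lambda\le\kappa^2$, then $m\le\kappa\|f_\rho\|+A\mathcal B/\sqrt\lambda$ and $2+s+u\le2(s+\kappa\delta/\lambda+1)$. Together with $\delta\le L\alpha(n)^{h/2}$, this gives $mu(2+s+u)\le2U_2$. Hence $W\le U_1+2U_2$. $\square$

**Remark 5.** The last display in the proof of Meunier et al. (2022) has an extra summand $A$ in the factor that corresponds to the first factor of $U_2$. That summand does not appear in their theorem. The argument above proves the theorem as stated, without it.

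### A.3. Proof of Corollary 3

The condition on $\lambda$ gives $\delta\le L\sqrt\lambda$ and $\mathcal N(\lambda)/T\le c\lambda^{-\nu}\lambda^{1+\nu}=c\lambda$. Substituting these two bounds in (3) gives the claim. $\square$
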